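# Sensing and Communication Requirements for Separating Multiple Vehicles in Unknown Incompressible Wind of Any Speed

Claude

*Autonomous unpublished manuscript*

**Abstract**—Collision avoidance guarantees for unmanned aerial vehicles (UAVs) usually require the wind to be slower than the vehicles. In this article, we study what information $N$ vehicles with second-order dynamics need when it is not. The wind is unknown and incompressible, with bounded gradient and acceleration but arbitrary speed, in dimension $d=2$ or $3$. If each vehicle measures the wind exactly within a fixed radius, then a thrust and a communication range independent of $N$ keep an initially well-spaced fleet separated among well-spaced obstacles. In a region of finite volume, each vehicle also passes near its goal within an expected time bounded independently of $N$. If the vehicles feel the wind only at their own positions, a range of order $N^{1/(2d)}$ keeps them separated in open air. At bounded airspeed and sample rate, this order is necessary when the wind acceleration may be of order $N^{1/(2d)}$, and order $N^{1/(3d)}$ is necessary when the acceleration bound is fixed. No fixed range protects all such fleets once the wind speed can exceed the airspeed, however slowly the wind varies.

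## I. Introduction

Small UAVs, airships and marine robots often meet winds or currents that they cannot overpower. They can then neither hover nor follow a fixed route, but they must still avoid one another. A uniform wind does not change their separation, which suggests that only local differences in the wind should matter. Whether a large decentralized fleet can exploit this fact is the subject of this article.

Reactive methods such as reciprocal velocity obstacles [2] and barrier certificates [3] use only nearby information, but assume that the vehicles control their motion over the ground. Cole and Wickenheiser [1] bring thrust limits, quadratic drag, sensor range and sample period into one trajectory generator. Their guarantees require a wind speed below $\sqrt{f_{max}/K_d}$, where $f_{max}$ is the available thrust and $K_d$ the drag coefficient.

Controllers for ocean vehicles address stronger flows. Hoischen et al. [4] prove safety when an agent's propulsion dominates the difference between its local current and the mean velocity of the other agents. That difference can grow with the size of the fleet. For one vehicle, Burago et al. [5] show that every point is reachable in a bounded incompressible flow with small mean drift, along a path that depends on the whole flow.

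Incompressibility is also a natural tool against crowding. Lax [6] approximated volume-preserving maps by permutations of small cubes, which lets a central planner give each vehicle its own cube at each step. The permutation comes from a global matching, however. Local matching algorithms such as [7] are approximate, and a small loss at every step could accumulate into a collision.

We build on the model of [1] and prove three results.

1. With exact local wind sensing, a fixed range and thrust suffice for any number of vehicles among well-spaced obstacles. In a finite region, the bound on the time to pass near a goal is the same as for a lone vehicle.
2. Without wind sensing, a range of order $N^{1/4}$ in the plane, or $N^{1/6}$ in space, suffices for separation in open air.
3. These orders are optimal at bounded airspeed and sample rate if the wind may accelerate fast enough, and a smaller power of $N$ is necessary in any case. Moreover, the wind bound of [1] is the exact limit for separating arbitrarily large fleets with a fixed range and no wind sensing.

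Several ingredients are borrowed. Our assignment step starts from dependent rounding [8], and its aim resembles avoidance coupling of random walks [9]. The arrival estimate uses Nash's method [10], and related bounds for dynamic graphs appear in [11]. The second result combines total variation smoothing [12] with De Giorgi's iteration [13]. The shrinking-cube argument for Theorem 3(b) parallels lower bounds for local packet forwarding [14].

Sec. II defines the problem and Sec. III the algorithm. Sec. IV states the guarantees, Sec. V gives the controller, and Sec. VI concludes. The proofs are in the appendices.

## II. Problem Definition

Vehicle $i\in\{1,\dots,N\}$ has position $p_i\in\mathbb R^d$, $d\in\{2,3\}$, and dynamics

$$m_i\ddot p_i=f_i-K_{d,i}\|a_i\|a_i,\qquad a_i=\dot p_i-w(t,p_i).\tag{1}$$

Here $w$ is the wind, $\|a_i\|$ is the airspeed, and $f_i$ is the thrust left after supporting the weight. The assumptions below involve a length $h$, a speed $U$, an acceleration $A$ and a shape constant $\kappa\ge4$, all known to the vehicles. Unless stated otherwise, constants $C,C_1,\dots$ depend only on $d$ and $\kappa$.

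### A. Algorithm Properties

**Property 1:** The commanded air-relative velocity is smooth, the airspeed is at most $CU$, and

$$\|f_i\|\le C\left(\frac{m_i}{h}+K_{d,i}\right)U^2+3m_iA.\tag{2}$$

**Property 2:** Each vehicle stays at least $r_c$ from all obstacles and other vehicles.

Both properties must hold at all times and for every outcome of any random choices.

### B. Algorithm Assumptions

**Assumption 1:** The wind is $w=u+g$. The field $u$ is $C^1$ in time and space, is defined on all of $\mathbb R^d$, is divergence-free in the free space, and satisfies

$$\|\nabla u\|\le U/h,\qquad \|\partial_tu+(u\cdot\nabla)u\|\le A.\tag{3}$$

The gust $g$ is continuous, locally Lipschitz in space, and satisfies $\|g\|\le U$. There is no bound on $\|u\|$.

**Assumption 2:** The free space $\Omega_t$ is open, connected, and carried by the flow of $u$. Thus obstacles may move and deform, but $u$ does not cross their surfaces.

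**Assumption 3:** Call the distance from a point to the obstacles its *clearance*, and the infimal length of a path in $\Omega_t$ between two points their *path distance*. Every free point is within path distance $\kappa h$ of a point of clearance at least $h$. Any two points of clearance at least $h/4$ are joined by a path of clearance at least $h/\kappa$ whose length is at most $\kappa$ times their path distance.

**Assumption 4:** The vehicles share a clock and coordinates, and each measures its own $p_i$ and $a_i$. At the times $t_n=nT$, each sees the obstacles within distance $r_s$ and exchanges one message with the vehicles within $r_s$. Message length and computation are unrestricted.

**Assumption 5:** The vehicles start at least $h$ from each other and from obstacles, with airspeed at most $U$.

**Assumption 6:** The wind, the obstacles and the goal positions do not depend on the vehicles' random choices. Goals may move arbitrarily in $\Omega_t$.

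Vehicles with only the information in Assumption 4 are *wind-blind*. They are *wind-sensing* if they also measure $u$ exactly, at all times, within distance $r_s$. When $g=0$, this is the actual wind. Neither kind has a forecast.

## III. Trajectory Generation

In each period, a vehicle forms a probability distribution over nearby cells, called its *proposal*. A local rounding step turns the proposals into destinations, and the vehicles fly to them relative to the air. We use units with $h=U=1$. The constants $R,K,r,T$ below are chosen in that order.

### A. Dividing the Free Space into Cells

The *sites* at time $t_n$ are the points of $\frac14\mathbb Z^d$ with clearance at least $3/4$. The *cell* of a site consists of the free points nearest to it in path distance, with ties broken lexicographically. By Assumption 3, a cell lies within path distance $2\kappa$ of its site. It also contains the open ball of radius $1/8$ about the site. Hence the volume of the cell of $c$ satisfies $\mu_0\le\mu(c)\le\mu_1$ for positive constants $\mu_0,\mu_1$.

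Distinct sites are *neighbors*, written $c\sim c'$, if their path distance is at most $5\kappa$. Each site has at most $\Delta$ neighbors, for a constant $\Delta$. Sampling a path at unit intervals shows that sites at path distance $l$ are joined by a chain of at most $l+2$ edges. Define the stochastic matrix $Q$ by

$$Q(c,c')=\frac{\mu_0}{2\Delta\mu(c)}\quad(c'\sim c),\tag{4}$$

with the remaining mass on the diagonal. Then $Q$ is reversible for $\mu$, so $\mu Q=\mu$, and $Q(c,c)\ge1/2$. Its nonzero entries are at least $q_0=\mu_0/(2\Delta\mu_1)$.

Proposals $\alpha_i$ have *radius* $R$ if each is supported within path distance $R$ of $p_i(t_n)$. Their *load* is $F=\sum_i\alpha_i$. The rounding step gives each vehicle a *home* site $s_i$ and a *claim* $\nu_i$, which is a probability vector on $s_i$ and its neighbors.

### B. Proposal Definition with Wind Sensing

Initially $\alpha_i$ is the point mass at the vehicle's own cell. Afterwards, the vehicle lets the wind carry its previous claim. If $\Phi_n$ is the flow map of $u$ from $t_n$ to $t_{n+1}$, the proposal at $t_{n+1}$ is

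$$\alpha_i=\nu_iP_n,\qquad P_n(c,c')=\frac{\operatorname{vol}\big(\Phi_n(\text{cell }c)\cap\text{cell }c'\big)}{\mu(c)}.\tag{5}$$

Since $\Phi_n$ preserves volume, $P_n$ is stochastic and maps the old vector of cell volumes to the new one.

### C. Proposal Definition without Wind Sensing

This rule is for $\Omega_t=\mathbb R^d$ and uses only the current positions. It has two integer parameters, fixed in Appendix B: a constant $H$, and a power of two $\ell$ of order $N^{1/(2d)}$.

For $z\in\mathbb Z^d$, let $\theta_z(p)=\prod_{j=1}^d(1-|p^{(j)}/H-z^{(j)}|)_+$. These functions sum to one. Vehicle $i$ places a share $\theta_z(p_i)$ at $z$, which gives the normalized density

$$\rho_0(z)=\frac1{KH^d}\sum_i\theta_z(p_i).\tag{6}$$

Let $\pi_1$ be the standard partition of $\mathbb Z^d$ into boxes of side $\ell$, and let $\pi_2$ be its translate by $(\ell/2,\dots,\ell/2)$. A *flow* is an antisymmetric function on directed edges. For $j=1$ and then $j=2$, choose a flow $\zeta$ on the lattice edges inside the boxes of $\pi_j$ to solve

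$$\min_{|\zeta|\le1/(2d)}\ \sum_z(\rho_j(z)-1)_+^2,\qquad \rho_j(z)=\rho_{j-1}(z)-\sum_{z'}\zeta(z,z').\tag{7}$$

Among the minimizers, take the one of least Euclidean norm. Each box can be solved separately.

Wherever $\zeta(z,z')>0$, move the fraction $\zeta(z,z')/\rho_{j-1}(z)$ of every share at $z$ to $z'$. Appendix B shows that the fractions leaving $z$ sum to at most one. After both passes, spread each share at $z$ evenly over the sites in $Hz+[0,H)^d$. The results are the proposals, and they have radius $7H$.

### D. Home Assignment

Rounding the proposals independently would sometimes overfill a cell. Instead, most vehicles are rounded without changing the load, and they absorb the errors of the rest.

1. Group the vehicles by the cell that contains them. In each group, consider the families of probability vectors $(\beta_i)$ with $\operatorname{supp}\beta_i\subseteq\operatorname{supp}\alpha_i$ and $\sum\beta_i=\sum\alpha_i$. They form a polytope containing $(\alpha_i)$. Draw a random vertex with mean $(\alpha_i)$. Call vehicle $i$ *whole* if $\beta_i$ is a point mass, and *split* otherwise.

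2. Draw each home $s_i$ from $\beta_i$. For a split vehicle $j$, let $J_{j,c}$ be the unit flow along a fixed shortest chain from the site of its present cell to $c$. Set
$$e_j=(\delta_{s_j}-\beta_j)Q,\qquad \xi=\sum_{j\text{ split}}\sum_ce_j(c)J_{j,c}.\tag{8}$$

3. Let $N_c$ count the whole vehicles with home $c$, and call $c$ *busy* if $N_c\ge K\mu(c)/2$. A whole vehicle with busy home $c$ takes the claim
$$\nu_i=\delta_cQ+\frac1{2N_c}\sum_{c'\sim c}\xi(c,c')(\delta_c-\delta_{c'}).\tag{9}$$
Every other vehicle takes $\nu_i=\delta_{s_i}Q$.

**Lemma 1.** *For each $R$ there is $K\ge1/\mu_0$ such that, for all proposals of radius $R$, the claims are probability vectors and*

$$\sum_i\nu_i\le\max(F,K\mu)\,Q,\qquad \mathbb E[\nu_i\mid\text{past}]=\alpha_iQ.\tag{10}$$

*The inequality holds at every site and for every outcome.*

*Proof:* See Appendix D.

### E. Smooth Transitions

The vehicles plan in a frozen picture of $\Omega_{t_n}$. Nearby vehicles take turns. On its turn, vehicle $i$ picks an unoccupied point near $s_i$ and a smooth path $\gamma_i$ to it that skirts the others. It then flies with commanded air-relative velocity $\dot\gamma_i$, so that the wind carries the whole picture along. Appendix E gives the construction.

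Call the fleet *ready* if the vehicles are at least $10r$ apart, have clearance at least $1/4$, and satisfy $\|\dot p_i-u(t,p_i)\|\le2$.

**Lemma 2.** *Given $R$ and $K$, there are $r,T>0$, with $10r\le1$ and $e^T\le3/2$, such that the following holds. Suppose that the fleet is ready at $t_n$ and the proposals have radius $R$ and load at most $4K\mu$. Then:*

- *Properties 1 and 2 hold on $[t_n,t_{n+1}]$ with $r_c=r$ and constants depending also on $R,K$.*
- *The fleet is ready at $t_{n+1}$.*
- *Each $p_i(t_{n+1})$ is within path distance 1 of $\Phi_n(s_i)$.*

*Each path $\gamma_i$ is determined by the obstacles, positions, proposals and random seeds within a bounded distance of the vehicle.*

*Proof:* See Appendix E.

By Assumption 5, the fleet is ready at time zero.

## IV. Trajectory Guarantees

Theorems 1 and 2 give the guarantees for the two proposal rules, and Theorem 3 bounds what any wind-blind algorithm can do. We state them in physical units.

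### A. Fixed Range with Wind Sensing

**Theorem 1.** *There are constants $C_1,C_2,C_3$ such that the following holds. Let wind-sensing vehicles satisfy Assumptions 1–6, with $T=h/(C_1U)$, $r_c\le h/C_2$ and $r_s\ge C_3h$. Then the algorithm with the proposals of Sec. III-B has Properties 1 and 2 for every $N$.*

*If $S=\operatorname{vol}(\Omega_0)/h^d$ is finite, each vehicle passes within $C_3h$ of its goal after an expected time of at most $CS^2h/U$.*

*Suppose also that, at each sample time, every set $E$ of at most half the sites has at least $\iota|E|^{1-1/d}$ outgoing edges. Then $S^2$ can be replaced by $S\log S$ for $d=2$ and by $S$ for $d=3$, with $C$ depending also on $\iota>0$.*

*Proof:* See Appendix A.

### B. Sufficient Range without Wind Sensing

**Theorem 2.** *There are constants $C_1,C_2,C_3$, depending only on $d$, such that the following holds. Let $N$ wind-blind vehicles in $\Omega_t=\mathbb R^d$ know $N$ and satisfy Assumptions 1, 4 and 5. Let $T=h/(C_1U)$, $r_c\le h/C_2$ and*

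$$r_s\ge C_3\,h\,N^{1/(2d)}.$$

*Then the algorithm with the proposals of Sec. III-C has Properties 1 and 2.*

*Proof:* See Appendix B.

In units of $h$, this range is only the square root of the diameter of a tightly packed fleet.

### C. Necessary Range without Wind Sensing

Consider any deterministic wind-blind feedback rule in $\mathbb R^d$ whose closed loop has unique $C^1$ trajectories. It may use identities, unlimited memory and all initial positions. A randomized rule that is safe for every outcome is covered by fixing the outcome. The vehicles start at rest in calm air, at least $r_c$ apart.

The rule *succeeds* in a class of winds if it keeps all airspeeds at most $V$ and all separations at least $r_c$, in every wind of the class on every finite time interval. Let $\mathcal W(L,A,W)$ be the class of divergence-free $C^1$ winds with gradient at most $L$, acceleration at most $A$ in the sense of (3), and speed at most $W$. These winds have no gusts.

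**Theorem 3.** *Fix positive $V,T,r_c,L,A_0$.*

*(a) Let $A\ge A_0$ and $\ell=1+r_s/r_c$. If a wind-blind rule succeeds in $\mathcal W(L,A,\infty)$ from some initial configuration, then*

$$N^{1/d}\le C\ell^2\left(1+\ell A_0/A\right),\tag{11}$$

*where $C$ depends only on $d$ and the fixed quantities.*

*(b) Fix also $r_s$, a wind speed $W>V$ and a lattice spacing. If the fleet starts as a sufficiently large cube of that lattice, no wind-blind rule succeeds in $\mathcal W(L,A_0,W)$.*

*Proof:* See Appendix C.

Equation (11) always gives $\ell\ge N^{1/(3d)}/C$. If $A\ge A_0N^{1/(2d)}$, it gives $\ell\ge N^{1/(2d)}/C$. The airspeed, period, clearance and range in Theorem 2 do not depend on $A$. For that airspeed, period and clearance, and such $A$, the smallest sufficient range is therefore $\Theta(hN^{1/(2d)})$.

Part (b) identifies the role of the wind bound in [1]. Consider identical vehicles with thrust limit $f_{max}$. If $W\le\sqrt{f_{max}/K_d}$, they can cancel the drag and hover. Otherwise, choose $V$ strictly between $\sqrt{f_{max}/K_d}$ and $W$. By (1),

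$$m\frac{d\|a\|}{dt}\le f_{max}-K_d\|a\|^2+m(A_0+L\|a\|),$$

so for small $L$ and $A_0$ the airspeed cannot exceed $V$. Part (b) then forces a loss of separation.

If gusts are allowed, the probing winds of Appendix C are themselves admissible. The proof then applies equally to vehicles that see the total wind $w$ within range $r_s$. It is therefore essential in Theorem 1 that the vehicles know the incompressible part $u$.

## V. Vehicle and Controller

We return to units with $h=U=1$ and omit the vehicle index. Let $\Gamma$ bound $\|\dot\gamma\|$. The controller cancels the drag and regulates the air-relative velocity:

$$f=K_d\|a\|a+m\big(\ddot\gamma-k_v(a-\dot\gamma)\big),\qquad k_v=A+\Gamma+3.\tag{12}$$

Put $v=\dot p-u(t,p)$ and $e=v-\dot\gamma$. Since $a=v-g$,

$$\dot e=-k_v(e-g)-\big(\partial_tu+(u\cdot\nabla)u\big)-(v\cdot\nabla)u.$$

When $\|e\|=2$, this gives $d\|e\|/dt\le-k_v+A+\Gamma+2<0$. A ready vehicle that starts the period with $\dot\gamma=0$ therefore keeps

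$$\|v-\dot\gamma\|\le2,\qquad \|a-\dot\gamma\|\le3.\tag{13}$$

Hence $\|a\|\le\Gamma+3$ and $\|f\|\le K_d(\Gamma+3)^2+m(\|\ddot\gamma\|+3k_v)$. Appendix E bounds $\dot\gamma$ and $\ddot\gamma$ by constants, which gives (2).

## VI. Conclusion

In an incompressible wind that is faster than the vehicles, the range needed for guaranteed separation depends on what they sense. Exact local wind measurements allow a fixed range for any fleet. Without them, a range of order $N^{1/(2d)}$ suffices in open air, and a power of $N$ is necessary when the wind speed is unrestricted.

The constants are large and have not been optimized, so the results are scaling laws rather than flight parameters. For a fixed acceleration bound, the optimal exponent is only shown to lie between $1/(3d)$ and $1/(2d)$. Theorem 2 does not treat obstacles or goals, and we do not claim that the arrival times in Theorem 1 are optimal.

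## Appendix A: Proof of Theorem 1

### A. Clearance Guarantee

Take $R=13\kappa$ and use induction on the period. Initially each vehicle is within $1/4$ of the site of its cell, so different vehicles have different cells and $F\le1\le K\mu$.

If $F\le K\mu$, Lemma 1 gives $\sum\nu_i\le K\mu Q=K\mu$. Applying $P_n$ gives $F\le K\mu$ at the next sample time.

The cells of a claim lie within path distance $7\kappa$ of the home, and $\Phi_n$ stretches lengths by at most $3/2$. By Lemma 2, the next proposal has radius at most $10.5\kappa+2\kappa+1\le R$. Lemma 2 therefore applies in every period.

The claimed air stays within a bounded distance of the vehicle during the period, so its sensor determines (5). One broadcast of position, proposal and a fresh random seed then lets each vehicle compute its path.

### B. Goal Position Arrival

Let $X_n$ be the Markov chain on sites that applies $P_n$ and then the matrix $Q$ of time $t_{n+1}$. We first bound its hitting times. Assume that each nonempty set $E$ of at most half the sites has at least $\iota|E|^{1-1/\delta}$ outgoing edges. By connectedness, this always holds with $\delta=\iota=1$. The last part of the theorem is the case $\delta=d$.

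Use norms weighted by $\mu$, and put $\mathcal D(f)=\langle f,(I-Q)f\rangle$. Let $f\ge0$ be supported on $k$ sites, at most half of the total. Applying the edge bound to the level sets of $f^2$ and using Cauchy–Schwarz gives $\|f\|_2^2\le Ck^{2/\delta}\mathcal D(f)$.

Apply this to $(f-\lambda)_+$ with $\lambda=\|f\|_2^2/(4\|f\|_1)$. Its support has at most $C\|f\|_1/\lambda$ sites, and $f^2\le(f-\lambda)_+^2+2\lambda f$. We obtain

$$\|f\|_2^{2+4/\delta}\le C\,\mathcal D(f)\,\|f\|_1^{4/\delta}.$$

The inequality extends to all $f$ of mean zero by subtracting a median and treating the positive and negative parts separately.

On densities with respect to $\mu$, both $P_n$ and $Q$ fix constants, preserve integrals, and contract the $L^1$ and $L^2$ norms. So do their adjoints. The spectrum of $Q$ lies in $[0,1]$, so $\|Qf\|_2^2\le\|f\|_2^2-\mathcal D(f)$. Thus, if $f$ has mean zero and $\|f\|_1\le2$, each application of $Q$ increases $\|f\|_2^{-4/\delta}$ by at least $1/C$. After $k$ steps, $\|f\|_2^2\le Ck^{-\delta/2}$.

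Split a $k$-step transition at its midpoint, and apply this estimate to the first half and to the adjoint of the second. For all $k\ge1$,

$$\left|\frac{\Pr(X_{n+k}=c'\mid X_n=c)}{\mu(c')}-\frac1S\right|\le Ck^{-\delta/2}.\tag{14}$$

Let $\Psi$ be $S^2$, $S\log S$ or $S$, rounded up, for $\delta=1,2,3$ respectively. Wait $CS^{2/\delta}\le C\Psi$ steps, so that the right side of (14) is at most $1/(2S)$. Then count the visits to the current goal cell over the next $\Psi$ steps.

The expected count is at least $\mu_0\Psi/(2S)$. Given that a visit occurs, the Markov property at the first visit bounds the expected count by

$$1+\mu_1\sum_{k=1}^{\Psi}\big(S^{-1}+Ck^{-\delta/2}\big)\le C\Psi/S.$$

A visit therefore has probability at least $1/C$, from any state and time. Consequently, the expected number of steps $\psi_n(c)$ to reach the goal cell from $X_n=c$ is at most $C\Psi$.

Now let $\nu^n$ be one vehicle's claim at $t_n$, and let $\tau$ be the first $n$ at which it gives positive mass to the goal cell. By (5) and (10), $\mathbb E[\nu^{n+1}\mid\text{past}]=\nu^nP_nQ$, whatever the other vehicles do. Hence $n+\sum_c\nu^n(c)\psi_n(c)$, stopped at $\tau$, is a martingale. It follows that $\mathbb E\tau\le C\Psi$. At $t_\tau$, the vehicle is within $R+7\kappa$ of its goal. ∎

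## Appendix B: Proof of Theorem 2

The vehicles cannot compute the proposals (5), but we use them for comparison. We show that the two balancing passes keep the density bounded despite this missing information.

### A. Properties of the Balancing Passes

Write $\zeta_0=1/(2d)$. For finitely supported $G$ on $\mathbb Z^d$, let $\mathrm{TV}(G)$ be the sum of $|G(z)-G(z')|$ over all lattice edges. Let $\mathrm{TV}_j(G)$ be the sum over edges inside boxes of $\pi_j$.

If $\zeta(z,z')>0$ in (7), then $\rho_j(z)\ge1$. Otherwise, slightly reducing this flow would lower its norm without raising the objective. The total inflow at $z$ is at most $2d\zeta_0=1$, so the total outflow is at most $\rho_{j-1}(z)$. The transfer of shares is therefore well defined, and $0\le\rho_j\le\rho_{j-1}+1$.

For $\sigma\ge1$, put $G_j=(\rho_j-\sigma)_+$. If $G_j(z)>G_j(z')$ on an edge inside a box, optimality forces $\zeta(z,z')=\zeta_0$. Summation by parts gives

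$$\sum G_j(\rho_j-\rho_{j-1})=-\zeta_0\mathrm{TV}_j(G_j).\tag{15}$$

We also need the following estimate, with a constant $C_g\ge1$, for arbitrary finitely supported $F_1,F_2$:

$$\mathrm{TV}(F_1)+\mathrm{TV}(F_2)\le C_g\Big(\mathrm{TV}_1(F_1)+\mathrm{TV}_2(F_2)+\frac{\|F_1-F_2\|_1}{\ell}\Big).\tag{16}$$

To prove it, let $m_B$ and $\mathrm{TV}_B$ be the mean and internal variation of $F_j$ on a box $B\in\pi_j$. The $L^1$ Poincaré inequality for a lattice cube gives $\sum_B|F_j-m_B|\le C\ell\,\mathrm{TV}_B$. On a lattice line, an end value is bounded in absolute value by the mean absolute value plus the variation. Hence the sum of $|F_j-m_B|$ over a face of $B$ is at most $C\,\mathrm{TV}_B$.

The edges between adjacent boxes $B,B'\in\pi_1$ thus contribute at most

$$C(\mathrm{TV}_B+\mathrm{TV}_{B'})+\ell^{d-1}|m_B-m_{B'}|.$$

Some $B''\in\pi_2$ meets each of them in $(\ell/2)^d$ points, and

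$$(\ell/2)^d|m_B-m_{B''}|\le C\ell(\mathrm{TV}_B+\mathrm{TV}_{B''})+\sum_{B\cap B''}|F_1-F_2|.$$

The same holds for $B'$. Summing over adjacent pairs uses each box boundedly often and bounds $\mathrm{TV}(F_1)$. Exchanging the partitions completes the proof of (16). Set $\varepsilon=\zeta_0/C_g$.

### B. Comparison Density

Let $\alpha_i^*$ be the proposals that Sec. III-B would produce from the previous claims, and define

$$\rho_*(z)=\frac1{KH^d}\sum_i\sum_c\alpha_i^*(c)\theta_z(c),\qquad E_j(\sigma)=\frac12\sum_z(\rho_j(z)-\sigma)_+^2$$

for $j\in\{*,1,2\}$. Put $\sigma_k=3-2^{1-k}$ and $Y_k=3N\,4^{-(d+1)k}$. We prove by induction on the period that the fleet is ready, the $\alpha_i^*$ have radius $13\kappa$, and

$$\sum_i\alpha_i^*\le4K\mu,\qquad E_*(\sigma_k)\le Y_k\quad(0\le k\le\log_2\ell).\tag{17}$$

Since $\sum_c\mu(c)\theta_z(c)=H^d$, the value $\rho_*(z)$ is an average of $\sum_i\alpha_i^*/(K\mu)$. Initially this ratio is at most one, so (17) holds.

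Assume (17) and let $H\ge13\kappa$. Each cube $Hz+[0,H)^d$ then contains at most $4K(3H)^d$ vehicles. For finitely supported $G$, let $\tilde G=\sum_zG(z)\theta_z$ be its multilinear interpolant. Then

$$\sum G(\rho_0-\rho_*)=\frac1{KH^d}\sum_i\sum_c\alpha_i^*(c)\big(\tilde G(p_i)-\tilde G(c)\big).$$

Each difference on the right is at most $13\kappa/H$ times the variation of $G$ over the edges of the $3^d$ cubes around $p_i$. We can therefore fix $H$, independently of $K$ and $N$, so that

$$\Big|\sum G(\rho_0-\rho_*)\Big|\le\varepsilon\,\mathrm{TV}(G).\tag{18}$$

Take $R=7H$ in Lemmas 1 and 2. Testing (18) with a point mass gives $\rho_0\le4+2d\varepsilon\le5$. Hence $\rho_2\le7$ and $G_2\le6$.

### C. Energy Estimates

Fix $\sigma\ge1$. Convexity, (15) and (18) give

$$E_1(\sigma)-E_*(\sigma)\le\sum G_1(\rho_1-\rho_*)\le-\zeta_0\mathrm{TV}_1(G_1)+\varepsilon\,\mathrm{TV}(G_1).\tag{19}$$

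The function $\phi(x)=\frac12(x-\sigma)_+^2$ satisfies $\phi(y)\ge\phi(x)+\phi'(x)(y-x)+\frac12(\phi'(y)-\phi'(x))^2$. With (15), this gives

$$E_2(\sigma)-E_1(\sigma)\le-\zeta_0\mathrm{TV}_2(G_2)-\tfrac12\|G_1-G_2\|_2^2.\tag{20}$$

We draw two conclusions. First, by (16) with $F_2=0$, the right side of (19) is at most $\|G_1\|_1/\ell$. Thus $\|G_1\|_2^2\le\sum G_1(\rho_*-\sigma+1/\ell)$. Cauchy–Schwarz and (20) yield

$$E_2(\sigma)\le E_1(\sigma)\le E_*(\sigma-1/\ell).\tag{21}$$

Second, let $v$ count the points where $G_1$ or $G_2$ is positive. Add (19) and (20), apply (16), and use $\zeta_0|x|/\ell-x^2/2\le\ell^{-2}$ at those points. The result is

$$E_2(\sigma)-E_*(\sigma)\le-\varepsilon\,\mathrm{TV}(G_2)+v/\ell^2.$$

A set of $k$ lattice points has at least $k^{1-1/d}$ outgoing edges. Applied to the level sets of $G_2$, this gives $E_2(\sigma)\le3\|G_2\|_1\le3v^{1/d}\mathrm{TV}(G_2)$. Therefore

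$$E_2(\sigma)\le\max\big(E_*(\sigma),\ Cv^{1+1/d}/\ell^2\big).\tag{22}$$

### D. Closing the Induction

For $k=0$, we have $E_2(1)\le3\sum\rho_2\le Y_0$.

For $1\le k\le\log_2\ell$, we have $\sigma_k-(\sigma_{k-1}+1/\ell)\ge2^{-k}$. By Chebyshev's inequality and (21), the count $v$ at level $\sigma_k$ is at most $4^{k+1}Y_{k-1}\le CN4^{-dk}$. So (22) gives

$$E_2(\sigma_k)\le Y_k\max\big(1,\ CN^{1/d}/\ell^2\big).$$

Let $\ell$ be the least power of two with $\ell^2\ge\max(C,6)N^{1/d}$. Then $E_2(\sigma_k)\le Y_k$ at every level. At the last level, $Y_k=3N\ell^{-2(d+1)}\le1/2$ and $\sigma_k<3$, which forces $\rho_2\le4$.

The actual proposals have $F/(K\mu)=\rho_2(z)$ on the cube indexed by $z$, so Lemma 2 applies. The radius bound for the next $\alpha_i^*$ follows as in Appendix A.

By Lemma 1, the next load $\sum_i\alpha_i^*$ is at most $\max(F,K\mu)QP_n\le4K\mu$. Replacing a normalized density by its maximum with one does not change its energy at any $\sigma\ge1$. In open air, $Q$ and $P_n$ are doubly stochastic. Jensen's inequality for these matrices and for the weights $\mu(c)\theta_z(c)/H^d$ shows that the next $E_*(\sigma)$ is at most the present $E_2(\sigma)$. This proves (17) for the next period.

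Finally, each proposal depends only on positions within distance $CH\ell$. By Lemma 2, a range $CN^{1/(2d)}$ determines each path. ∎

## Appendix C: Proof of Theorem 3

Use units with $r_c=T=1$, put $\ell=1+r_s$, and suppose that the rule succeeds. Constants may depend on the quantities fixed in the relevant part of the theorem.

### A. Probing Winds

Choose $W_1$ with $V<W_1<W$, taking $W_1=2V$ in part (a), and put $V'=V+W_1$. Fix a smooth bump $b$, supported in $(0,1)$ with values in $[0,1]$, such that $W_1\int b>V$. A *probe* of duration $\tau$ starting at $t_0$ is the wind

$$w(t,p)=b\Big(\frac{t-t_0}{\tau}\Big)\big(\theta+\eta\chi(p)\big)e_x.\tag{23}$$

Here $e_x$ is a coordinate vector, $-W_1\le\theta\le W_1-\eta$, and $\chi:\mathbb R^d\to[0,1]$ is $C^1$ with $\|\nabla\chi\|\le1$. We fix a small $\eta>0$ with $2W_1/\eta$ an integer, and require $\tau\ge\tau_0$ for a large constant $\tau_0$. Three facts are needed.

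*Fact 1: The rule succeeds in any finite sequence of probes and admissible winds that each start and end with an interval of calm.*

Suppose not. By continuity, there is a time $t^*$ at which a bound is violated, while separations are at least $1/2$ and airspeeds at most $2V$ on $[0,t^*]$. Let $E$ be a smooth divergence-free field supported in the open ball of radius $1/4$, with $E(0)=e_x$. Up to time $t^*$, replace each probe by

$$b\Big(\frac{t-t_0}{\tau}\Big)\Big(\theta e_x+\eta\sum_i\chi(p_i(t))\,E(p-p_i(t))\Big).$$

This field is $C^1$ and divergence-free, and the terms of the sum have disjoint supports. Its speed is at most $W_1+C\eta$, its gradient at most $C\eta$, and its acceleration at most $C(\eta+1/\tau)$. It is therefore admissible for small $\eta$ and large $\tau_0$.

It also equals the probe at every vehicle. A wind-blind rule thus produces the same trajectories and the same violation, a contradiction.

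*Fact 2: Given the history before $t_0$, a vehicle's motion during a probe depends only on the probe within distance $D=C_0\ell\tau$ of its starting point.*

By Fact 1, ground speeds are at most $V'$. Compare two probes that agree on this ball. Shrink the ball at rate $V'$, and by a further $r_s$ at each sample time. By induction over the sample times, the vehicles inside it and their information are the same in both runs. There are at most $\tau+1$ sample times, so for large $C_0$ the given vehicle stays inside. We also take $C_0\ge\max(1,V')$.

*Fact 3: Let $X_i(\theta)$ be the final $x$-coordinate of vehicle $i$ in the uniform probe of amplitude $\theta$, and let $\Delta_i(\theta)=X_i(\theta+\eta)-X_i(\theta)$. There is a constant $\gamma>0$ such that, for any weights $\omega_i\ge0$, some $\theta$ satisfies*

$$\sum_i\omega_i\Delta_i(\theta)\ge\gamma\tau\sum_i\omega_i.\tag{24}$$

Indeed, the airspeed bound gives $X_i(W_1)-X_i(-W_1)\ge2(W_1\int b-V)\tau$ for each $i$. Write the weighted sum of these differences as $2W_1/\eta$ increments and take the largest.

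### B. Proof of Part (a)

We alternate probes with shear winds. A probe imprints a ripple on the fleet, and the shear uses the ripple to carry the fleet inward.

At the start of a round, let $\Sigma=\sum_i\|p_i\|$. Put $\lambda=C_1D$ for a large constant $C_1$, and suppose $\Sigma\ge\lambda N$. Choose a coordinate $y$ with $\sum|y_i|\ge\Sigma/d$, and let $x$ be another coordinate. For one of the phases $\vartheta\in\{0,\pi/2\}$, the weights

$$\omega_i=|y_i\cos(x_i/\lambda+\vartheta)|$$

sum to at least $\Sigma/(2d)$. Choose $\theta$ by (24).

Let $\chi_1(x)$ and $\chi_2(y)$ take values in $[-1,1]$ and equal the signs of $\cos(x/\lambda+\vartheta)$ and of $y$, except for smooth transitions within distance $D$ of their zeros. Compare the two probes with $\chi^\pm=(1\pm\chi_1\chi_2)/2$. Let $X_i^\pm$ be the final $x$-coordinates, and set

$$Z^\pm=\sum_iy_i\sin(X_i^\pm/\lambda+\vartheta).$$

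For a vehicle that starts at least $2D$ from those zeros, Fact 2 gives

$$y_i\cos(x_i/\lambda+\vartheta)\,(X_i^+-X_i^-)=\omega_i\Delta_i(\theta).$$

For any other vehicle, both sides have absolute value at most $2V'\tau\omega_i$, and $\omega_i\le2D|y_i|/\lambda+2D$. Expand the sine about $x_i/\lambda+\vartheta$. Using $\tau\le D$ and $N\le\Sigma/\lambda$, we get

$$Z^+-Z^-\ge\frac{\tau\Sigma}{\lambda}\Big(\frac{\gamma}{2d}-\frac{CD}{\lambda}\Big).$$

For large $C_1$, one of the two probes therefore has

$$|Z|\ge\frac{\gamma\tau\Sigma}{8d\lambda}.\tag{25}$$

Apply that probe, and denote its final $x$-coordinates by $X_i$. Next, for a constant $M\ge1$, apply the shear

$$-\operatorname{sgn}(Z)\,M\lambda\,b_1(t)\sin(x/\lambda+\vartheta)\,e_y,$$

where $b_1$ is $b$ rescaled to have duration $\tau/M$ and integral one. This wind is divergence-free. Its gradient is at most $CM^2/\tau$, and its acceleration is at most $CM^3\lambda/\tau^2\le CM^3\ell/\tau$. Once $M$ is fixed, it is admissible for

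$$\tau=C_2(1+\ell A_0/A)$$

with a large constant $C_2\ge\tau_0$.

During the shear, each $x$-coordinate changes by at most $V\tau/M$. The displacement of vehicle $i$ over the whole round is therefore

$$-\operatorname{sgn}(Z)\,M\lambda\sin(X_i/\lambda+\vartheta)\,e_y$$

up to an error of at most $3V'\tau$. Hence $\sum_i\|p_i\|^2$ changes by at most

$$-2M\lambda|Z|+6V'\tau\Sigma+N(M\lambda+3V'\tau)^2.$$

Fix $M\ge8d(3V'+1)/\gamma$. By (25), the change is at most $-2\tau\Sigma+C_3N\lambda^2$, for a constant $C_3\ge1$.

Whenever $\Sigma\ge C_3N\lambda^2/\tau$, the condition $\Sigma\ge\lambda N$ holds and a round lowers $\sum_i\|p_i\|^2$ by at least $N\lambda^2$. This can happen only finitely often. Eventually, then,

$$\Sigma/N<C_3\lambda^2/\tau\le C\ell^2\tau.$$

At that time, at least half the fleet lies within $2C\ell^2\tau$ of the origin. By Fact 1, the vehicles are still at least one unit apart. Comparing volumes gives $N\le C(\ell^2\tau)^d$, which is (11).

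### C. Proof of Part (b)

We show that a single probe raises the density by a fixed factor on a smaller cube. Put $\lambda=9D$ and $2\delta=\gamma\tau/\lambda=\gamma/(9C_0\ell)$. Note that $\delta$ does not depend on $\tau$. Fix an integer $\Lambda$ with

$$(1+2\delta)\Big(\frac{\Lambda}{\Lambda+2}\Big)^d\ge1+\delta.$$

Suppose that a cube of side $\Lambda\lambda$ contains $n$ vehicles. Give them weight one and all others weight zero, and choose $\theta$ by (24). For $s\in\mathbb R$, consider a probe with $\chi=1$ for $x\le s+3D$ and $\chi=0$ for $x\ge s+6D$.

A vehicle starting within $D$ of the plane $x=s$ moves as in the uniform probe of amplitude $\theta+\eta$. Any other vehicle stays on its own side of that plane in both winds. The same reasoning applies at $x=s+\lambda$ with amplitude $\theta$. The number of the $n$ vehicles that finish in the slab $s\le x<s+\lambda$ is thus

$$n(s)=\#\{i:X_i(\theta+\eta)\ge s\}-\#\{i:X_i(\theta)\ge s+\lambda\}.$$

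Integrating over $s$,

$$\int n(s)\,ds=\sum_i\big(\lambda+\Delta_i(\theta)\big)\ge n\lambda(1+2\delta).$$

The count vanishes outside an interval of length $(\Lambda+2)\lambda$, so some $s$ has $n(s)\ge n(1+2\delta)/(\Lambda+2)$. Apply that probe. The counted vehicles lie in at most $(\Lambda+2)^{d-1}$ cubes of side $\lambda$. One of these cubes has at least $1+\delta$ times the original density.

Starting from the lattice density, a fixed number $J$ of repetitions exceeds the largest density of unit-separated points in a cube of side at least one. If the initial side is at least $9C_0\ell\tau_0\Lambda^J$, every repetition has $\tau\ge\tau_0$. This contradicts Fact 1. ∎

## Appendix D: Proof of Lemma 1

The proposals of one group involve at most $k$ sites, where $k$ depends on $R$ but not on $K$. At a vertex of the polytope, the bipartite graph that joins $i$ to $\operatorname{supp}\beta_i$ is a forest, because a cycle would allow an alternating perturbation of either sign. A group of $n$ vehicles thus has at most $n+k-1$ edges, and hence at most $k-1$ split vehicles.

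Only boundedly many groups affect a given site or edge, and $\|e_j\|_1\le2$. So there is $B\ge1$, independent of $K$ and $N$, such that

$$|\xi(c,c')|\le B,\qquad F(c)\le N_c+B.$$

Choose $K$ with $q_0(K\mu_0/2-B)\ge2\Delta B$. The correction in (9) has total mass zero, and each of its entries has absolute value at most $\Delta B/(K\mu_0)\le q_0$. The claims are therefore probability vectors.

Each $e_j$ has total mass zero, so the net inflow of $\xi$ at $c$ equals $\sum_je_j(c)$. Since $\sum\beta_i=F$,

$$\sum_i(\delta_{s_i}Q)(c)=(FQ)(c)+\sum_{c'\sim c}\xi(c',c).$$

If $c$ and all its neighbors are busy, the corrections at the two ends of each edge cancel the last term exactly. The claims at $c$ then total $(FQ)(c)$.

Otherwise, they total at most $(FQ)(c)+2\Delta B$. In this case, some site $c'$ equal or adjacent to $c$ is not busy, so $K\mu(c')-F(c')\ge K\mu_0/2-B$. Hence

$$\big(\max(F,K\mu)Q\big)(c)\ge(FQ)(c)+q_0(K\mu_0/2-B)\ge(FQ)(c)+2\Delta B.$$

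This proves the inequality in (10).

Finally, condition on step 1. This fixes the whole vehicles, their homes and the numbers $N_c$. Each $e_j$ still has mean zero, and therefore so does $\xi$. Every claim thus has conditional mean $\beta_iQ$. Averaging over step 1 gives $\alpha_iQ$. ∎

## Appendix E: Proof of Lemma 2

### A. Planned Paths

Put $\Lambda_0=\kappa(R+1)$. The radius and load bounds imply that any ball of radius $2\Lambda_0+4$ contains at most a constant number $M\ge1$ of vehicles. Choose $r\le1/(20\kappa)$ with $M(20r)^d<4^{-d}$.

Tile space with cubes of side $r$, each of which contains at most one vehicle. Color them periodically, with a bounded number of colors, so that distinct cubes of one color are more than $2\Lambda_0+4$ apart. Divide the period into one equal slot per color. A vehicle moves in the slot of its starting cube. It *rests* at its starting point before that slot and at its endpoint afterwards.

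On its turn, vehicle $i$ picks an endpoint within $1/4$ of $s_i$ and at least $20r$ from all other current resting points. One exists by the volume condition on $r$. Resting points therefore stay $10r$ apart, and the final endpoints are $20r$ apart.

Since $s_i\in\operatorname{supp}\alpha_i$, Assumption 3 gives a path to the endpoint with length at most $\Lambda_0$ and clearance at least $1/\kappa$. The balls of radius $4r$ about the other resting points are disjoint and contain neither end of this path. For each ball that the path meets, replace the part between first entry and last exit by a shortest arc on its boundary. The new path has length at most $\Lambda=\Lambda_0+4\pi rM$ and clearance at least $12r$.

Traverse this path at constant speed during the middle third of the slot. Convolve it in time with a fixed smooth kernel, narrow enough that it moves by at most $r$ and stays stationary near the ends of the slot. This defines $\gamma_i$. Its length is at most $\Lambda$, and its derivatives are bounded by constants once $T$ is fixed.

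Each path stays within $\Lambda_0+1$ of its start, so vehicles of one color do not interact. All planned positions are consequently at least $3r$ apart at all times.

With fixed rules for the choices above, a path depends only on the vehicle's home, its surroundings, and the endpoints of nearby vehicles of earlier colors. The number of colors is bounded, so the dependence has bounded range.

### B. Actual Trajectories

Set $T=r/(4\Lambda+6)$. Let $\Phi_t$ be the flow of $u$ from $t_n$ to $t$, and put $y_i(t)=\Phi_t^{-1}(p_i(t))$. Then

$$\dot y_i=(D\Phi_t)^{-1}(\dot p_i-u),\qquad \|(D\Phi_t)^{-1}-I\|\le e^T-1\le2T.$$

By (13), $\|\dot y_i-\dot\gamma_i\|\le2T\|\dot\gamma_i\|+3$. Integrating gives $\|y_i-\gamma_i\|\le T(2\Lambda+3)=r/2$.

The points $y_i(t)$ thus stay at least $2r$ from each other and from the obstacles of $\Omega_{t_n}$. The map $\Phi_t$ sends $\Omega_{t_n}$ onto $\Omega_t$ and distorts distances by a factor of at most $3/2$. This proves Property 2, and Sec. V gives Property 1.

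At $t_{n+1}$, separations are at least $\frac23\cdot19r\ge10r$ and clearances are at least $\frac23(\frac12-\frac r2)\ge\frac14$. Since $\dot\gamma_i=0$ at that time, (13) shows that the fleet is ready. Finally, the image of the segment from $y_i(t_{n+1})$ to $s_i$ is a free path of length at most $\frac32(\frac14+\frac r2)\le1$. ∎
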